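# The Complexity Landscape of Variable Backdoors for ILP: Lenstra's Theorem Relative to an Arbitrary Base Class

Claude

*Autonomous unpublished manuscript*

**Abstract.** A variable backdoor of an integer linear program (ILP) is a set of variables whose deletion leaves a matrix from a tractable class. The deleted variables may have huge domains and huge coefficients, so their values cannot be enumerated. We ask which tractable classes survive the addition of a constant number of such variables. The answer is governed by the *fractionality* $\varphi$ of the remaining matrix, that is, the largest common denominator of one of its simplex tableaux.

We prove three results. First, an ILP with matrix $(A\mid B)$, where $A$ has $n$ columns and $B$ has $k$ arbitrary columns, reduces to ILPs with matrix $A$ at an overhead of $2^{O(k^2)}(n\varphi(A))^{O(k)}$ times a polynomial. Nothing else is assumed about $A$. Second, copies of *any* matrix of large fractionality, together with eight extra variables, encode an NP-complete problem. Under a circuit version of ETH, a tractable class closed under direct sums therefore admits quasi-polynomial algorithms for all constant-size backdoors if and only if its fractionality is quasi-polynomial. Third, under ETH an exponent linear in $k$ is unavoidable, already for a tractable class of half-integral matrices.

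## 1 Introduction

A backdoor measures how far an instance is from a class that we know how to solve. For SAT, a backdoor of $k$ variables is used by trying its $2^k$ assignments, whatever the base class may be. ILP has no such general principle, since even one integer variable can take exponentially many values. Lenstra's theorem [23] overcomes this when the remaining variables are continuous. When they are integral, the optimum of the remainder is a non-convex function of the backdoor variables.

Dvořák, Eiben, Ganian, Knop and Ordyniak [10] began the study of backdoors for ILP, taking as their base class the instances with small connected components. With bounded coefficients, they solved instances with constant-size backdoors in polynomial time. With unary coefficients, they found that backdoor constraints remain manageable, whereas three backdoor variables cause NP-hardness. So some tractable classes tolerate a few extra variables and others do not. This paper explains the difference for arbitrary base classes.

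### 1.1 Our Contribution

Our main algorithmic result (Theorem 10) is a relative version of Lenstra's theorem.

> Given an oracle for ILPs with matrix $A$ and a number $\varphi\ge\varphi(A)$, every instance $\mathbf I$ with matrix $(A\mid B)$ can be solved deterministically in time $2^{O(k^2)}(n\varphi)^{O(k)}|\mathbf I|^{O(1)}$, where $n$ and $k$ are the numbers of columns of $A$ and $B$.

All numbers in $\mathbf I$ are encoded in binary. Since $\varphi(A)$ is at most the largest subdeterminant of $A$, every tractable class with polynomially bounded subdeterminants stays tractable when constantly many arbitrary variables are added. The same holds for instances that also have a few unary backdoor constraints, whenever those constraints can be handled on their own (Corollary 11).

We then prove a converse that applies to every matrix (Theorem 15). Table 1 shows the resulting classification (Theorem 17).

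| Running time for each fixed $k$ | Sufficient bound on the fractionality | Is the bound necessary? |
|---|---|---|
| polynomial | polynomial | yes, if the denominators have boundedly many prime factors |
| quasi-polynomial | quasi-polynomial | yes |
| subexponential | subexponential | yes |

*Table 1: Variable backdoors of size $k$ to a tractable class. The last column assumes closure under direct sums and the circuit hypothesis of Section 2.2.*

Finally, we show that the problem is W[1]-hard for a tractable class of fractionality 2 (Theorem 19).

### 1.2 Related Work

The closest work is by Koutecký, Lassota and Ligthart [20]. They, and independently Jansen, Ohnesorge and Wambsganz [18], proved that 4-block ILP is fixed-parameter tractable, which settled the main open problem of [10]. Both papers build on Ligthart's periodic convexity [24], which goes back to [8, 12].

The method of [20] handles variable backdoors to any class whose polyhedra have the integer decomposition property after dilation by some number $M$. It needs a separable convex solver for $(A\mid I)$, and its overhead is $M^k2^{O(k^2\log k)}$. One may take $M$ to be the dimension times the least common multiple of all vertex denominators [24]. An XP algorithm for *constant* fractionality is therefore implicit in that work. For classes closed under direct sums, the same route leads to upper bounds like those in Table 1, given that solver.

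However, $M$ must be divisible by every vertex denominator. For the single row $(1,2,\dots,\Delta)$ this forces $M=2^{\Omega(\Delta)}$, while $\varphi=\Delta$. Periodic convexity thus cannot accommodate even one general unary constraint. Our algorithm does not make the value function convex, and it reduces the dependence on $\varphi$ from exponential to polynomial.

The authors of [20] also single out backdoors to tractable classes of bounded fractionality, and show that their technique cannot give a fixed-parameter algorithm there. Theorem 19 shows that no technique can, unless FPT = W[1]. We know of no earlier lower bound that covers every base class.

Particular base classes treated before include matrices with few rows [9], generalized matchings [21], and $N$-fold matrices with bounded diagonal blocks [22]. Close relatives of our notion of fractionality appear in [5, 13].

Section 2 collects the tools and Section 3 introduces fractionality. Section 4 gives the algorithm, Section 5 applies it to unary ILP, and Section 6 proves the lower bounds.

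## 2 Preliminaries

We write $A_j$ for column $j$ of $A$, and $A_J$ for the submatrix with column set $J$. The *direct sum* $A\oplus A'$ is the block-diagonal matrix with blocks $A$ and $A'$.

We write $g\sqsubseteq g'$ if each $g_j$ lies between $0$ and $g'_j$. A sum is *conformal* if each summand is $\sqsubseteq$ the total. A *Graver element* of $A$ is a $\sqsubseteq$-minimal nonzero integer vector in $\ker A$. If $f(x)=\sum_j f_j(x_j)$ with each $f_j$ convex, and $g\sqsubseteq x'-x$, then coordinatewise convexity gives

$$f(x+g)+f(x'-g)\le f(x)+f(x'). \tag{1}$$

**Proposition 1** (van Emde Boas and Kruyswijk; see [1, Theorem 1.1]). *Every sequence of at least $q(1+(n-1)\ln q)$ vectors in $\mathbb Z^n$ has a nonempty subsequence with sum in $q\mathbb Z^n$. In particular, $nq^2$ vectors suffice.*

### 2.1 Integer Linear Programming

An *ILP with matrix $A$* asks to minimize $c\cdot x$ subject to $Ax=b$, $l\le x\le u$ and $x\in\mathbb Z^n$. The data are integral, and bounds may be infinite. We write $|\mathbf I|$ for the binary length of an instance. A class $\mathcal A$ of matrices is *tractable* if ILPs with matrices from $\mathcal A$ can be solved in polynomial time.

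An instance has a *variable backdoor of size $k$ to $\mathcal A$* if its matrix is $(A\mid B)$, where $A\in\mathcal A$ and $B$ has $k$ columns. We assume that this partition is given. Standard facts about polyhedra and linear Diophantine systems are taken from [26].

**Proposition 2** ([19, 23]). *An integer solution of a system of linear inequalities in $k$ variables can be found, if one exists, in time $k^{O(k)}$ times a polynomial in the input length.*

We use Lenstra's rounding step in the following form.

**Proposition 3.** *Let $D\subseteq\mathbb R^m$ be a nonempty polytope, given as a projection of a rational polyhedron. Let $W\ge1$ and $R\ge 2m(m+1)^23^m$. In polynomial time one can find either*

1. *a nonzero $w\in\mathbb Z^m$ with $w\cdot(v-v')\le 2RW$ for all $v,v'\in D$, or*
2. *a basis of $\mathbb Z^m$, a point $o$ and rationals $s_1,\dots,s_m\ge W$ with $\mathbb B(o,1)\subseteq D\subseteq\mathbb B(o,R)$. Here $\mathbb B$ denotes a ball in the norm $\|v\|=\max_j|v_j|/s_j$, with coordinates taken in that basis.*

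*Proof.* If $D$ is not full-dimensional, take $w$ normal to it. Otherwise compute a point $o$ and a Euclidean norm $|\cdot|$ in which $D$ lies between the balls of radii $1$ and $(m+1)^2$ around $o$ [16, Theorem 4.6.1]. Compute an LLL-reduced basis $b_1,\dots,b_m$ for this norm.

By Babai [3, Theorem 5.1], every $v=\sum_j v_jb_j$ satisfies $|v_j||b_j|\le 3^m|v|$. Any rationals with $1/(2m)\le s_j|b_j|\le 1/m$ therefore give both inclusions in 2. If some $s_j<W$, then the $j$-th coordinate functional satisfies 1. ∎

### 2.2 Parameterized Complexity

A problem is in FPT if it can be solved in time $f(k)|\mathbf I|^{O(1)}$, and in XP if it can be solved in time $|\mathbf I|^{f(k)}$, for a computable $f$. Clique is W[1]-hard in the solution size $k$, and under the Exponential Time Hypothesis (ETH) it has no $f(k)|\mathbf I|^{o(k)}$ algorithm [6].

A function of $s$ is *quasi-polynomial* if it is at most $2^{(\log s)^{O(1)}}$. It is *subexponential* if it is $2^{O(s^\delta)}$ for every $\delta>0$. In the case of running times, the algorithm may depend on $\delta$.

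An arbitrary class may contain useful matrices only at sparse sizes, and these matrices may be hard to find. Statements about *all* classes therefore use a non-uniform hypothesis.

**Circuit-ETH.** There is an $\varepsilon>0$ such that, for all sufficiently large $t$, 3-SAT on $t$ variables has no Boolean circuits of size $2^{\varepsilon t}$.

By the sparsification lemma [17] and the standard linear-size reduction, this implies the same statement for Positive 1-in-3-SAT.

## 3 The Fractionality

A *basis* of $A$ is a maximal set $J$ of linearly independent columns. Its *tableau* is the unique rational matrix $T$ with $A=A_JT$. Let $\operatorname{den}(J)$ be the least common denominator of the entries of $T$. The *fractionality* of $A$ is

$$\varphi(A)=\max_J\operatorname{den}(J).$$

For a class $\mathcal A$, let $\varphi_{\mathcal A}(s)$ be the largest fractionality of a member of binary length at most $s$.

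Fractionality depends only on $\ker A$. By Cramer's rule, it is at most the largest absolute value of a subdeterminant of a nonzero matrix $A$. It can be far smaller, because a direct sum multiplies determinants but only takes the least common multiple of denominators.

**Lemma 4.** *Let $b\in A\mathbb Z^n$, and let $l,u$ have integral or infinite entries. For every vertex $v$ of $\{x: Ax=b,\ l\le x\le u\}$ there is a positive integer $p\le\varphi(A)$ with $pv\in\mathbb Z^n$.*

*Proof.* The coordinates of $v$ that lie strictly between their bounds index independent columns. Extend these to a basis $J$, and write $b=Aw$ with $w$ integral. Then $v-w\in\ker A$ is integral outside $J$. Its coordinates in $J$ are thus integer combinations of tableau entries, and $p=\operatorname{den}(J)$ works. ∎

The next lemma uses the familiar argument of peeling a vertex off a dilated polyhedron.

**Lemma 5.** *Let $g\in\mathbb Z^n$ and $a\in A\mathbb Z^n$ satisfy $Ag=Na$ for an integer $N\ge1$. Then $g$ is a conformal sum of integer vectors $g^i$ with $Ag^i=q_ia$, where the $q_i$ are integers with $1\le q_i\le (n+1)\varphi(A)$ and $\sum_i q_i=N$.*

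*Proof.* We use induction on $N$ and may assume $N>(n+1)\varphi(A)$. Consider the polyhedron of all $v$ with $Av=a$ in which each $v_j$ is zero or has the sign of $g_j$. It is pointed and contains $g/N$. By Carathéodory's theorem, $g/N$ is a convex combination of at most $n+1$ vertices plus a recession direction.

Some vertex $v$ has a weight $\lambda$ with $N\lambda>\varphi(A)$. Take $p$ from Lemma 4. Then $pv$ is integral, $pv\sqsubseteq g$ and $p<N$. Apply the induction hypothesis to $g-pv$. ∎

A constant number of unary rows increases the fractionality only polynomially.

**Lemma 6.** *Let $A$ have $n$ columns and fractionality $\varphi$. If $A'$ arises from $A$ by adding $r\ge1$ rows with entries of absolute value at most $\Delta\ge1$, then $\varphi(A')\le\varphi\cdot(rn\Delta\varphi^2)^r$.*

*Proof.* Pivoting on a nonzero tableau entry $t$ of $A$ produces a tableau containing $1/t$. Hence $|t|\le\varphi$.

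A basis $J'$ of $A'$ contains a basis $J$ of $A$, and $|J'\setminus J|\le r$. Use the tableau of $J$ to eliminate $x_J$ from the new rows, and multiply them by $\operatorname{den}(J)$. This gives an integer matrix $C$ with entries at most $n\Delta\varphi^2$ in absolute value.

The columns $J'\setminus J$ of $C$ are independent, since $J'$ is a basis. So they have a nonzero maximal minor $\delta$, and $|\delta|\le(rn\Delta\varphi^2)^r$. By Cramer's rule, a vector of $\ker A'$ that is integral outside $J'$ has denominators dividing $\delta$ on $J'\setminus J$. Its denominators on $J$ then divide $\delta\operatorname{den}(J)$. Thus $\operatorname{den}(J')$ divides $\delta\operatorname{den}(J)$. ∎

## 4 The Algorithm

Consider an instance with constraints $Ax+By=b$, where $y\in\mathbb Z^k$, and an integer $\varphi\ge\varphi(A)$.

Lenstra's method either finds a good lattice point in a convex body or branches along a direction in which the body is thin. The LP relaxation does not provide a suitable body here. Because of the integrality gap in $x$, its sublevel sets can be very wide and still contain no improving $y$.

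We instead build a body around the current solution, using only steps in $x$ that are multiples of $\varphi$. This is a restriction and not a relaxation. Even so, a zero-sum argument shows that twice the body contains the optimal $y$, once we have guessed its residue modulo a polynomially large number. If the body is thin, we branch. If it is wide, a small explicit set of points contains one that halves the optimality gap.

Guessing residues of the global variables is an idea from [8]. The use of penalties together with (1) follows [24].

### 4.1 Normalizing the Instance

We make four changes, each in polynomial time.

1. Replace infinite bounds by finite bounds of polynomial length that preserve feasibility and any finite optimum. A feasible instance is unbounded exactly when its LP relaxation is, and we test this separately. We may assume $l\le u$.

2. Add variables $x'$ and constraints $x'=y$, and move the bounds and costs of $y$ to $x'$. This replaces $A$ by $A\oplus I_k$, which has the same fractionality and is served by the same oracle. We keep the names $A$, $x$ and $n$.

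3. Solve $Ax+By=b$ over the integers, ignoring the bounds. If there is no solution, stop. Otherwise the values of $y$ that occur form a translate of a lattice, and we reparametrize $y$ by a basis of that lattice. This does not increase $k$. Now $B$ has full column rank, and we know integral $x^0$ and $X$ with $b=Ax^0$ and $B=-AX$. Let $\mathcal Y$ be the polytope of those $y$ that respect the original bounds on the backdoor variables.

4. Choose an integer $H$ of polynomial length such that $[-H,H]^n$ contains $l$, $u$ and all points $x^0+Xy$ with $y\in\mathcal Y$. Put $\omega=2H(\|c\|_1+1)+1$ and
$$f(x)=c\cdot x+\sum_{j=1}^n\omega^j\operatorname{dist}(x_j,[l_j,u_j])\qquad\text{for }x\in[-H,H]^n,$$
with $f=\infty$ elsewhere. This is a separable convex function $f=\sum_jf_j$ on $\mathbb R^n$.

Call an integral pair $z=(x,y)$ *admissible* if $Ax+By=b$ and $f(x)<\infty$. Write $f(z)=f(x)$. Let $h(y)$ be the least value of $f$ over admissible pairs with second component $y$. It is finite for all integral $y\in\mathcal Y$.

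On the integer points of the cube, $f$ varies by less than $\omega^{n+1}$. It orders these points lexicographically by the violations of the bounds on $x_n,\dots,x_1$, and then by $c\cdot x$. We can minimize the violations one at a time by binary search on the bounds. Hence **$h(y)$ and a pair attaining it can be computed with polynomially many oracle calls**, each with objective $0$ or $c$.

Fix an admissible minimizer $z^*=(x^*,y^*)$ of $f$ and put $\mathrm{OPT}=f(z^*)$. If the instance is feasible, then the minimizers of $f$ are exactly its optimal solutions, and $y^*\in\mathcal Y$.

### 4.2 A Convex Proxy

Put
$$P=(n+1)\varphi,\qquad K=2n\varphi^2P.$$

Let $z=(x,y)$ be admissible. For integers $t$, define $F_j(t)=f_j(x_j+\varphi t)-f_j(x_j)$. Interpolate linearly between consecutive finite values, and let $F_j=\infty$ elsewhere. Put $F(w)=\sum_jF_j(w_j)$ and
$$\Psi_z(v)=\min\{F(w): w\in\mathbb R^n,\ \varphi Aw+Bv=0\}\qquad(v\in\mathbb R^k).$$

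The function $\Psi_z$ is convex and $\Psi_z(0)\le0$. Therefore
$$\Psi_z(v)\le\gamma\ \Longrightarrow\ \Psi_z(\lambda v)\le\lambda\gamma\qquad(0\le\lambda\le1).\tag{2}$$

Each $F_j$ has a bounded domain and at most five linear pieces, and $B$ has full column rank. So $\{v:\Psi_z(v)\le0\}$ is a polytope, and it is a projection of a polyhedron that we can write down.

The first lemma says that the proxy reaches halfway to every good pair in the same residue class.

**Lemma 7.** *If $z=(x,y)$ and $z'=(x',y')$ are admissible and $y'\equiv y\pmod K$, then*
$$\Psi_z\big((y'-y)/2\big)\le f(z')-\mathrm{OPT}.$$

*Proof.* Write $y'-y=Kd$. Then $A(x'-x)=K(-Bd)$ and $-Bd\in A\mathbb Z^n$. Lemma 5 splits $x'-x$ conformally into pieces $g^i$ with $Ag^i=-q_iBd$, where $1\le q_i\le P$ and $\sum_i q_i=K$.

As long as possible, remove a nonempty set of pieces whose sum lies in $\varphi\mathbb Z^n$. By Proposition 1, fewer than $n\varphi^2$ pieces remain, so their $q_i$ add up to less than $K/2$. The removed pieces thus have a sum $g\in\varphi\mathbb Z^n$ with $g\sqsubseteq x'-x$ and $Ag=-qBd$, where $q\ge K/2$.

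The pair $(x'-g,\ y'-qd)$ is admissible, so $f(x'-g)\ge\mathrm{OPT}$. By (1),
$$\Psi_z(qd)\le F(g/\varphi)=f(x+g)-f(x)\le f(x')-f(x'-g)\le f(z')-\mathrm{OPT}.$$
The right-hand side is nonnegative, so (2) with $\lambda=K/(2q)$ completes the proof. ∎

The second lemma says that a direction approved by the proxy can be followed by integer solutions.

**Lemma 8.** *Let $z=(x,y)$ be admissible, $d\in\mathbb Z^k$, $N\ge1$ an integer, and $\gamma\ge0$. If $\Psi_z(KNd)\le\gamma$, then there is an integer $N'\ge0$ with $N-K<N'\le N$ and $h(y+N'd)\le f(z)+\gamma$.*

*Proof.* By (2), $\Psi_z(\varphi Nd)\le\gamma$. So some real $w$ satisfies $Aw=-NBd$ and $F(w)\le\gamma$. The function $F$ is affine on the box $[\lfloor w\rfloor,\lceil w\rceil]$. We may therefore take $w$ to be a vertex of the intersection of this box with $\{Aw=-NBd\}$. By Lemma 4, $pw$ is integral for some $1\le p\le\varphi$.

Interpolation overestimates a convex function, so $f(x+\varphi w)\le f(x)+\gamma$. By convexity, $f(x+pw)\le f(x)+\gamma$ as well. Hence the set
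$$S=\{t\in\mathbb Z: h(y+td)\le f(z)+\gamma\}$$
contains $0$ and $pN\ge N$.

Suppose that consecutive elements $t<t'$ of $S$ satisfy $t'-t>P$. Let $\bar x$ and $\bar x'$ attain $h(y+td)$ and $h(y+t'd)$. Lemma 5 gives an integral $g\sqsubseteq\bar x'-\bar x$ with $Ag=-qBd$ and $0<q<t'-t$. By (1), one of $t+q$ and $t'-q$ lies in $S$, a contradiction.

So the gaps of $S$ are at most $P\le K$, and the largest $N'\in S$ with $N'\le N$ has the required properties. ∎

### 4.3 Branching or Improving

A *slice* is a nonempty set $Y=(\rho+K\mathbb Z^k)\cap L$, where $\rho\in\mathbb Z^k$ and $L$ is a rational affine subspace. It is a translate of a lattice, whose rank we call its dimension.

**Lemma 9.** *There is a number $\Lambda=2^{O(k)}K^{O(1)}$ with the following property. Let $Y$ be a slice of dimension $m\ge1$, and let $z=(x,y)$ be admissible with $y\in Y$. In time $\Lambda^k$ times a polynomial, one can compute either*

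*(a) at most $\Lambda$ slices of smaller dimension, or*

*(b) at most $\Lambda^k$ points of $Y$.*

*If $y^*\in Y$, then in case (a) one of the slices contains $y^*$, and in case (b) one of the points $y'$ satisfies $h(y')-\mathrm{OPT}\le\frac12\big(f(z)-\mathrm{OPT}\big)$.*

*Proof.* Set
$$R=2k(k+1)^23^k,\qquad \varepsilon=\frac1{2(k+1)},\qquad \alpha=\frac{\varepsilon}{2K},\qquad \eta=\frac{\alpha^2}{12K},$$
$$N_0=\lceil 10RK/\eta\rceil,\qquad W=\lceil 4N_0/\eta\rceil.$$
These numbers and their reciprocals are at most $2^{O(k)}K^{O(1)}$.

Choose coordinates in which $Y=\mathbb Z^m$ and $y=0$, and restrict all proxies to directions parallel to $Y$. Apply Proposition 3 to $D=\{v\in\mathbb R^m:\Psi_z(v)\le0\}$. For the analysis, assume $y^*\in Y$. Then $D$ contains $0$ and, by Lemma 7, also $y^*/2$.

In the first outcome, $w\cdot y^*$ is an integer of absolute value at most $4RW$. We output the nonempty sections of $Y$ by the corresponding hyperplanes. This is case (a).

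In the second outcome, we use the basis and norm supplied by the proposition. Since $0$ and $y^*/2$ lie in $\mathbb B(o,R)$, we have $\|o\|\le R$ and $\|y^*\|\le4R$. Let $\delta_j=\lfloor\eta s_j\rfloor$, so that $\delta_j\ge\eta s_j/2\ge1$. We output
$$\mathcal T=\{a-t:\ a_j\in\delta_j\mathbb Z\text{ for all }j,\ \ \|a\|\le5R,\ \ t\in\{0,\dots,K-1\}^m\}.$$
This set has at most $((20R/\eta+1)K)^m$ points. Put $\Gamma=f(z)-\mathrm{OPT}$. We must find $y'\in\mathcal T$ with $h(y')\le\mathrm{OPT}+\Gamma/2$. The pairs constructed below serve only the analysis. All of them are admissible and have their second component in $Y$.

**Claim.** *Let $\|v\|\le5R$ and $\gamma\ge0$, and suppose that $\Psi_{\bar z}\le\gamma$ on $\mathbb B(Kv,K\eta)$. Then there is a pair $\hat z$ with $\|\hat y-\bar y-v\|\le\eta$ and $f(\hat z)\le f(\bar z)+\gamma$.*

To prove the claim, round $v/N_0$ coordinatewise to $d\in\mathbb Z^m$. Then $\|N_0d-v\|\le N_0/W\le\eta/4$, so $\Psi_{\bar z}(KN_0d)\le\gamma$. Lemma 8 gives a pair of the required value with $\hat y=\bar y+N'd$ and $|N'-N_0|<K$. Since $K\|d\|\le6RK/N_0\le3\eta/5$, the total error is less than $\eta$.

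*Step 1: good pairs span a large polytope.* For $\sigma\in\{-1,1\}^m$ put
$$v^\sigma=\tfrac1K\Big(o+\tfrac12(\sigma_1s_1,\dots,\sigma_ms_m)\Big).$$
Then $\mathbb B(Kv^\sigma,K\eta)\subseteq\mathbb B(o,1)\subseteq D$. The claim, applied at $z$ with $\gamma=0$, gives pairs $z^\sigma$ with $f(z^\sigma)\le f(z)$ and $\|y^\sigma-v^\sigma\|\le\eta\le1/(4K)$.

Thus $\sigma_j(y^\sigma_j-o_j/K)\ge s_j/(4K)$ for all $j$. A linear functional with sign pattern $\sigma$ is therefore at least as large at $y^\sigma$ as anywhere on $\mathbb B(o/K,1/(4K))$. It follows that
$$Q:=\operatorname{conv}\big(\{y^*\}\cup\{y^\sigma\}_\sigma\big)\supseteq\mathbb B\big(o/K,\,1/(4K)\big).$$

Each point that defines $Q$ belongs to a pair of value at most $\mathrm{OPT}+\Gamma$. Note that $K\alpha=\varepsilon/2$. By Lemma 7, convexity and (2), every admissible $\bar z$ with $\bar y\in Y$ satisfies
$$\Psi_{\bar z}\big(K\alpha(q-\bar y)\big)\le\varepsilon\Gamma\qquad\text{for all }q\in Q.\tag{3}$$

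*Step 2: move from the optimum into the interior of $Q$.* Let $v=\alpha(o/K-y^*)$ and $o'=y^*+v$. Then $\|v\|\le 5R$ and $\|o'\|\le 4R$. By convexity, $Q\supseteq\mathbb B(o',\alpha/(4K))$.

Since $\eta/\alpha\le1/(4K)$, we have $\mathbb B(Kv,K\eta)\subseteq K\alpha(Q-y^*)$. By (3) and the claim, applied at $z^*$, there is a pair $z^0$ with
$$\|y^0-o'\|\le\eta\qquad\text{and}\qquad f(z^0)\le\mathrm{OPT}+\varepsilon\Gamma.$$

*Step 3: move to $\mathcal T$, one coordinate at a time.* Let $a_j$ be the least multiple of $\delta_j$ that exceeds $y^0_j$. Put $N_j=a_j-y^0_j$, so $1\le N_j\le\eta s_j$. Then $\|a\|\le4R+2\eta\le5R$.

For $j=1,\dots,m$ we construct $z^j$ from $z^{j-1}$. Only coordinate $j$ of the second component changes, and it stays between $y^0_j$ and $a_j$. In particular, $\|y^{j-1}-o'\|\le2\eta$. Let $e_j$ be the $j$-th unit vector. The point $q=y^{j-1}+N_je_j/\alpha$ satisfies
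$$\|q-o'\|\le2\eta+\eta/\alpha\le3\eta/\alpha=\alpha/(4K),$$
so it lies in $Q$. By (3), $\Psi_{z^{j-1}}(KN_je_j)\le\varepsilon\Gamma$. Lemma 8 now gives $z^j$ with $y^0_j\le y^j_j\le a_j$, with $y^j_j>a_j-K$, and with $f(z^j)\le f(z^{j-1})+\varepsilon\Gamma$.

At the end, $y^m\in\mathcal T$ and $h(y^m)\le\mathrm{OPT}+(m+1)\varepsilon\Gamma\le\mathrm{OPT}+\Gamma/2$. ∎

We can now prove the main theorem.

**Theorem 10.** *Let $\mathbf I$ be an ILP with matrix $(A\mid B)$, where $A$ has $n$ columns and $B$ has $k\ge1$ columns. Given an integer $\varphi\ge\varphi(A)$ and an oracle for ILPs with matrix $A$, one can solve $\mathbf I$ deterministically in time*
$$2^{O(k^2)}(n\varphi)^{O(k)}|\mathbf I|^{O(1)}.$$
*Every oracle call has either the zero objective or the restriction of the objective of $\mathbf I$.*

*Proof.* Normalize as in Section 4.1. Run the following procedure on each of the $K^k$ slices $\rho+K\mathbb Z^k$.

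Given a slice $Y$, first compute a maximal affinely independent subset of $Y\cap\mathcal Y$. This takes $O(k^2)$ applications of Proposition 2, each asking for a point strictly on one side of an equation of the current affine hull. Stop if $Y\cap\mathcal Y$ is empty. Otherwise intersect $Y$ with the affine hull. The slice is now described by points of $\mathcal Y$, so bit lengths do not grow along the recursion.

Evaluate $h$ at one of these points to obtain an admissible pair $z$. Stop if $Y$ is a single point. Otherwise apply Lemma 9 up to $\lceil(n+1)\log_2\omega\rceil$ times. In case (b), evaluate $h$ at the listed points, and update $z$ to the best pair obtained if it is better. In case (a), recurse on the listed slices and end the current call.

Finally, return the best pair seen anywhere. If it violates a bound, or if no pair was seen, report infeasibility.

For correctness, suppose that $\mathbf I$ is feasible. Then $y^*\in\mathcal Y$, and some initial slice contains $y^*$. Consider a call on a slice that contains $y^*$. Passing to the affine hull retains $y^*$. If the call branches, some child contains $y^*$. If the slice is a single point, the call evaluates $h(y^*)$. Otherwise every round halves the integer $f(z)-\mathrm{OPT}<\omega^{n+1}$, which therefore reaches $0$. So an optimal solution is found.

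The recursion has depth at most $k$ and branching at most $\Lambda$. Each call evaluates $h$ at most $\Lambda^k|\mathbf I|^{O(1)}$ times. Since $K=((n+k)\varphi)^{O(1)}$ in terms of the original $n$, the time bound follows. ∎

## 5 Unary ILP

Lemma 6 and Theorem 10 show that the variables of a mixed backdoor can be removed.

**Corollary 11.** *Fix $k$, $r$ and a class $\mathcal A$ of polynomial fractionality. Consider instances whose matrix falls into $\mathcal A$ after deleting $k$ columns and $r$ rows, where the entries of the $r$ rows outside the $k$ columns are given in unary. Each such instance reduces in polynomial time to instances whose matrix has the $k$ columns deleted.*

For example, matrices whose columns have $\ell_1$-norm at most 2 have fractionality at most 2 [2]. With $r$ extra rows they can be handled in randomized polynomial time, provided that the matrix and the objective are unary [21]. By Corollary 11, this remains true with $k$ further variables whose coefficients and costs are binary.

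We also obtain the following consequences in the setting of [10]. The *incidence graph* joins each variable to the constraints in which it occurs.

**Corollary 12.** *For fixed $k,r,\ell,\tau$, ILP can be solved in polynomial time on instances with matrix $(A\mid B)$, where $B$ has $k$ arbitrary columns and $A$ is given in unary, in each of the following cases.*

1. *Deleting $r$ given rows turns $A$ into a direct sum of blocks with at most $\ell$ rows and columns, and at most $\tau$ distinct blocks occur.*
2. *The incidence graph of $A$ has treewidth at most $\ell$, and all subdeterminants of $A$ are at most $|\mathbf I|^\tau$ in absolute value.*

*Proof.* In case 1, let $\Delta$ bound the entries of $A$. The distinct blocks have at most $\tau2^\ell$ bases in total, each with denominator at most $(\ell\Delta)^\ell$. The direct sum thus has fractionality at most $(\ell\Delta)^{\ell\tau2^\ell}$, and $\varphi(A)$ is polynomial by Lemma 6. The algorithm of [11] solves ILPs with matrix $A$ in time polynomial in $\Delta$ and the input length when $r$ and $\ell$ are fixed. It serves as the oracle.

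In case 2, $\varphi(A)$ is polynomial. The proximity theorem of [7] confines some optimal solution of an oracle instance to a box of polynomial side length around an LP optimum. Instances with polynomially bounded domains and coefficients and bounded incidence treewidth are solved in polynomial time in [15]. ∎

Case 1 contains the XP algorithm of [10] for mixed fracture backdoors with bounded coefficients. It also shows that the unary NP-hardness in [10] needs unboundedly many different components, unless P = NP.

## 6 Lower Bounds

The reductions of [10, 14] store information in the residues of a few global variables, using matrices designed for that purpose. Here the matrix is not ours to choose. It may offer only pairwise coprime moduli, with no constraint that links two of them. We link them by making the backdoor variables perform exact integer arithmetic.

### 6.1 Large Fractionality

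Fix a matrix $A$ and a basis $J$. Let $q_j$ be the least common denominator of column $j$ of the tableau, so that $\operatorname{den}(J)=\operatorname{lcm}_j q_j$.

A *$q$-test* is a condition $(E(y)\bmod q)\in[a,a']$. Here $E$ is an integer affine form in the backdoor variables, and $0\le a\le a'<q$ are integers.

**Lemma 13.** *If $q\ge2$ divides some $q_j$, then every $q$-test can be expressed by one copy of $A$.*

*Proof.* Let $\theta=q_j/q$. Leave the variables in $J$ free, restrict $x_j$ to $[\theta a,\theta a']$, and fix all other variables to zero. Impose $Ax=\theta E(y)A_j$.

For an integer $t$, we have $tA_j\in A_J\mathbb Z^J$ exactly when $q_j$ divides $t$. So the system is feasible exactly when some permitted $x_j$ is congruent to $\theta E(y)$ modulo $\theta q$. This is the test. ∎

The next lemma defines squaring by linear tests. As in Büchi's problem on sequences of squares, the idea is that $Z-2\lambda X+\lambda^2$ is a square for all $\lambda$ only if $Z=X^2$.

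**Lemma 14.** *There is a constant $q_0$ with the following property. For each $q\ge q_0$ one can construct, in time $(\log q)^{O(1)}$, a set of $q$-tests in variables $\xi,\zeta,w_0,\dots,w_5$ that is satisfied by some choice of $w_0,\dots,w_5$ if and only if $\zeta\equiv\xi^2\pmod q$.*

*Proof.* Let $\mu=\lceil\sqrt q\,\rceil$ and $\bar w_i=w_i\bmod q$. Use tests to require $\bar w_i<\mu$ for all $i$. Define
$$X=\bar w_0+\mu\bar w_1,\qquad Z=\bar w_2+\mu\bar w_3+\mu^2\bar w_4+\mu^3\bar w_5.$$
Two further tests require $\xi\equiv X$ and $\zeta\equiv Z$ modulo $q$. The numbers $X$ and $Z$ range over $[0,\mu^2)$ and $[0,\mu^4)$, and $\mu^2\ge q$. It therefore suffices to add tests that hold exactly when $Z=X^2$.

Take the smallest odd primes until their product exceeds $\mu^4$. By Chebyshev's estimate, each such prime $r$ is $O(\log q)$. Hence $6r^2\mu\le q$ once $q_0$ is large enough. We have $Z=X^2$ exactly when $Z\equiv X^2$ modulo each of these primes.

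The congruence $Z\equiv X^2\pmod r$ is equivalent to
$$Z-2\lambda X+\lambda^2-\nu\not\equiv0\pmod r\quad\text{for all }\lambda\in\mathbb F_r\text{ and all non-squares }\nu\in\mathbb F_r.\tag{4}$$
Indeed, $Z-2\lambda X+\lambda^2=(X-\lambda)^2+(Z-X^2)$. So (4) says that the set of squares, including $0$, is closed under adding $Z-X^2$. A nonempty proper subset of $\mathbb F_r$ is closed under no nonzero translation.

It remains to express one condition of (4) by a $q$-test. Write its left-hand side as an affine form in $\bar w$, and reduce the coefficients into $[0,r)$. Call the resulting form $E$, and let $e=E(\bar w)$. Then $0\le e\le6r\mu\le q/r$.

Let $a=\lceil q/r\rceil=q/r+\theta$ with $0\le\theta<1$, and let $\rho=e\bmod r$. Then
$$ae-q\lfloor e/r\rfloor=\rho q/r+\theta e\ \in\ \big[\rho q/r,\ (\rho+1)q/r\big).$$
This integer lies in $[0,q)$, so it equals $aE(w)\bmod q$. It is at least $a$ exactly when $\rho\ne0$. The required test is thus $(aE(w)\bmod q)\in[a,q-1]$. There are $O(\log^3q)$ tests in total. ∎

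The problem Quadratic Congruences asks, for positive integers $\alpha,\beta,\gamma$, whether some integer $0<\xi<\gamma$ satisfies $\xi^2\equiv\alpha\pmod\beta$. Manders and Adleman [25] proved that it is NP-complete.

**Theorem 15.** *There is a constant $c_0$ and a polynomial-time algorithm with the following behavior. Its input is a matrix $A$, a basis $J$, and an instance $(\alpha,\beta,\gamma)$ of Quadratic Congruences with $\operatorname{den}(J)>c_0\gamma^2$. Its output is an equivalent ILP feasibility instance with matrix $(A\oplus\dots\oplus A\mid B)$, where $B$ has eight columns.*

*Proof.* By factor refinement [4], compute pairwise coprime divisors of the numbers $q_j$ whose product is $\operatorname{den}(J)$. Discard those smaller than $q_0$. With $c_0=q_0!$, the remaining moduli have product greater than $\gamma^2$.

The backdoor variables are $\xi$, $\tau$ and $w_0,\dots,w_5$. Let $\zeta$ stand for the form $\alpha+\beta\tau$. Choose the bounds on $\xi$ and $\tau$ so that they express $0<\xi<\gamma$ and $0\le\zeta\le\gamma^2$. For each remaining modulus, add the tests of Lemma 14, implemented by Lemma 13.

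By the Chinese remainder theorem, the residues of $w_0,\dots,w_5$ can be chosen independently for the different moduli. So the tests can all be satisfied exactly when $\zeta\equiv\xi^2$ modulo the product. Both numbers lie in $[0,\gamma^2]$, so this means $\xi^2=\alpha+\beta\tau$. ∎

In particular, suppose that $\mathcal A$ is closed under direct sums, and that a member with a basis of denominator at least $2^t$ can be constructed in time $t^{O(1)}$. Then ILP with eight backdoor variables to $\mathcal A$ is NP-hard.

When a single modulus is large, one variable suffices and the reduction is tighter.

**Lemma 16.** *Given $A$ and $J$ with $q_j\ge64^t$ for some $j$, every Positive 1-in-3-SAT instance on $t$ variables reduces in polynomial time to ILP feasibility with one backdoor variable to a direct sum of copies of $A$.*

*Proof.* Let $q=q_j$. The backdoor variable is $y\in[0,8^t)$, with octal digits $y_0,\dots,y_{t-1}$. For a set $S$ of indices, put $\theta_S=\sum_{i\in S}8^{-i-1}$ and $a_S=\lceil q\theta_S\rceil$.

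The number $y\theta_S$ is a multiple of $8^{-t}$, and $0\le a_Sy/q-y\theta_S<8^{-t}$. So the fractional parts of $a_Sy/q$ and $y\theta_S$ have the same first octal digit. A $q$-test on $a_Sy$ can therefore confine that digit to any interval.

For $S=\{i\}$ the digit is $y_i$, and we require it to be $0$ or $1$. The fractional part of $y\,8^{-i-1}$ then lies in $[y_i/8,\ y_i/8+1/56)$. For a clause $S$ the digit is consequently $\sum_{i\in S}y_i$, and we require it to be $1$. Lemma 13 implements all these tests. ∎

We can now establish Table 1.

**Theorem 17.** *Assume Circuit-ETH, and let $\mathcal A$ be a tractable class closed under direct sums. Consider ILP with a variable backdoor of size $k$ to $\mathcal A$.*

1. *It can be solved in quasi-polynomial time for every fixed $k$ if and only if $\varphi_{\mathcal A}$ is quasi-polynomial.*
2. *It can be solved in subexponential time for every fixed $k$ if and only if $\varphi_{\mathcal A}$ is subexponential.*
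3. *Suppose that every $\operatorname{den}(J)$ arising in $\mathcal A$ has at most a constant number of distinct prime factors. Then it can be solved in polynomial time for every fixed $k$ if and only if $\varphi_{\mathcal A}$ is polynomially bounded.*

*The "if" directions hold unconditionally for every tractable class.*

*Proof.* The "if" directions follow from Theorem 10.

For the converses of 1 and 2, let $T(s)\ge s$ be a nondecreasing bound on the running time for $k=8$. By NP-completeness, there is a constant $e$ such that 3-CNF formulas on $t$ variables reduce, for large $t$, to instances of Quadratic Congruences with $c_0\gamma^2<2^{t^e}$.

Given $s$, choose $A$ and $J$ attaining $\varphi_{\mathcal A}(s)$, and put $t=\lfloor(\log_2\varphi_{\mathcal A}(s))^{1/e}\rfloor$. Note that $t\le s^{O(1)}$. Hard-wiring $A$ and $J$ into Theorem 15 gives circuits of size $T(s^{O(1)})^{O(1)}$ for 3-SAT on $t$ variables. Circuit-ETH forces $t=O(\log T(s^{O(1)}))$, and hence
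$$\log\varphi_{\mathcal A}(s)=O\big(\log^e T(s^{O(1)})\big).$$
The exponents here are absolute constants, so both converses follow.

For 3, let $c$ bound the number of prime factors, and choose $A$ and $J$ as before. Some $q_j$ is at least $\varphi_{\mathcal A}(s)^{1/c}$. Put $t=\lfloor\log_{64}q_j\rfloor$. By Lemma 16, a polynomial algorithm for $k=1$ gives circuits of size $s^{O(1)}$ for Positive 1-in-3-SAT on $t$ variables. Circuit-ETH forces $t=O(\log s)$, so $\varphi_{\mathcal A}(s)\le s^{O(1)}$. ∎

### 6.2 Bounded Fractionality

It remains to justify the factor $n^{O(k)}$ in Theorem 10. Again we begin with a reduction that works for any matrix. Like the W[1]-hardness proof in [10], it labels vertices by a Sidon set.

**Lemma 18.** *Suppose that we are given a graph $G$ on $\nu$ vertices, an integer $k\le\nu$, a matrix $A$, and a Graver element $g$ of $A$ with an entry $g_j=N\ge4\nu^3$. In polynomial time one can construct an ILP with $k$ backdoor variables to a direct sum of copies of $A$ that is feasible if and only if $G$ has a $k$-clique.*

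*Proof.* Let $E$ be an integer linear form in the backdoor variables, and let $a$ be an integer with $|E(y)-a|<N$ for all permitted $y$. We first express $E(y)\ne a$ by one copy of $A$.

For $i\neq j$, restrict $x_i$ to lie between $0$ and $g_i$. Restrict $x_j$ to $[a+1,a+N-1]$, and impose $Ax=E(y)A_j$. The equation says that $g'=x-E(y)e_j$ lies in $\ker A$. If $E(y)>a$, we can choose $x$ so that $g'=0$. If $E(y)<a$, we can choose $x$ so that $g'=g$. If $E(y)=a$, any solution has $g'\sqsubseteq g$ and $0<g'_j<N$, which contradicts the minimality of $g$.

Let the vertices be $0,\dots,\nu-1$, and label $v$ by $\sigma(v)=v+2\nu v^2<2\nu^3$. The sum $\sigma(u)+\sigma(v)$ determines $u+v$ and $u^2+v^2$, and hence the multiset $\{u,v\}$.

Take backdoor variables $y_1,\dots,y_k\in[0,2\nu^3)$. For each $y_i$, forbid every value that is not a label. For $i<i'$, forbid $y_i+y_{i'}=\sigma(u)+\sigma(v)$ whenever $u$ and $v$ are equal or non-adjacent. The remaining assignments are exactly the ordered $k$-cliques. ∎

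**Theorem 19.** *There is a tractable class $\mathcal H$ of fractionality at most $2$ for which ILP feasibility is W[1]-hard, parameterized by the size $k$ of a variable backdoor to $\mathcal H$. Under ETH, it has no $f(k)|\mathbf I|^{o(k)}$ algorithm. This holds even for unary instances with matrix entries in $\{-2,-1,0,1\}$.*

*Proof.* Let $H_N$ be the matrix of the system
$$s_i+s_{i+1}-2w_i=0\quad(1\le i<N),\qquad s_1+\dots+s_N-t=0.$$
Let $\mathcal H$ consist of all direct sums of such matrices.

Halving the $w$-columns yields a matrix with consecutive ones in each row, extended by negated unit columns. That matrix is totally unimodular. The tableau entries of every member of $\mathcal H$ thus lie in $\{0,\pm\frac12,\pm1,\pm2\}$, so the fractionality is at most $2$.

To solve an ILP with matrix $H_N$ and any right-hand side, try both parities of $s_1$. The equations then determine the parities of all $s_i$ and of $t$. Write each of these variables as twice a new variable plus its parity, and divide the equations by $2$. The resulting system is totally unimodular and has an integral right-hand side, so linear programming solves it. Direct sums are solved one summand at a time. Hence $\mathcal H$ is tractable.

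Finally, consider the kernel vector with all $s_i=w_i=1$ and $t=N$. It is a Graver element, because values $s_i\in\{0,1\}$ with all sums $s_i+s_{i+1}$ even must be equal. Apply Lemma 18 with $N=4\nu^3$. All numbers in the resulting instance are polynomial in $\nu$, and the backdoor columns have entries in $\{0,1\}$. ∎

## 7 Concluding Notes

Once a base class is tractable and closed under direct sums, the cost of a constant number of further integer variables is governed by the denominators of its tableaux. Polynomial denominators always give polynomial algorithms, with no assumption on the block structure. Large denominators always let eight variables square large integers. The polynomial algorithms and the NP-hardness that [10] found for variable backdoors lie on the two sides of this divide.

Two questions remain. The first is whether the restriction on prime factors can be removed from Theorem 17(3). Without it, we only show that an XP algorithm forces quasi-polynomial fractionality. The second is to characterize the base classes that admit fixed-parameter algorithms. A bounded dilation with the integer decomposition property suffices, given a suitable solver [20], while constructible Graver elements of polynomial size are an obstruction (Lemma 18). We do not know whether a constant bound on the entries of Graver elements is enough.
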